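# Dreaming neural networks in finite time: how long it takes to reinforce pure memories and to forget spurious ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Fachechi, Agliari and Barra states that their sleeping algorithm drives the Hebbian matrix to the projector on the stored patterns as the sleep extent $t$ tends to infinity. We replace it by sharp finite-time statements.

For the synapses, we find the necessary and sufficient condition for convergence, which corrects the published one, and the exact leading error. For the neurons, with $\alpha N$ random Boolean patterns and any $\alpha<1$, we prove that the patterns become exact fixed points at $t\sim c\sqrt{\log N}$, with explicit $c$. We also prove that a sleep extent independent of $N$ confines the low-temperature Gibbs measure near the patterns. As $\alpha\to1$, for the continuous algorithm and for small steps, the ground states switch from spurious to pure at

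$$t\sim\frac{e}{1-\alpha}\Big(\frac4e\Big)^{1/(1-\alpha)}.$$

## 1 Introduction: the state of the problem

A Hopfield network stores patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ in the couplings among $N$ binary neurons. Let $\Xi$ be the $N\times P$ matrix with these columns. The Hebbian matrix is $J_0=\Xi\Xi^T/N$, and the correlation matrix is $C=\Xi^T\Xi/N$. The cross-talk between patterns disappears if $J_0$ is replaced by the orthogonal projector $\Pi$ on their span [7], and Plakhov and Semenov showed that $\Pi$ can be approached by unlearning [6].

Fachechi, Agliari and Barra [1] added a reinforcement term. With unlearning strength $\epsilon>0$ and sleep extent $t=\epsilon k$ after $k$ sessions, their rule is

$$J_{t+\epsilon}=J_t+\frac{\epsilon}{1+t}\,(J_t-J_t^2).\tag{1.1}$$

We write $\epsilon=0$ for its continuous version, $J_t=(1+t)J_0(\mathbb I+tJ_0)^{-1}$. In both cases $J_t=f_t(J_0)=\Xi G_t\Xi^T/N$, with $f_t$ a scalar function and $CG_t=f_t(C)$. Their theorem states that $G_t\to C^{-1}$, so that $J_t\to\Pi$, when $C$ is invertible and $\epsilon<\epsilon_c=1/(\|C\|-1)$. Their proof bounds the error by $O(\log k/k)$ for a fixed matrix.

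The purpose of sleep is to improve the energy and its minima, described by

$$H_t(\sigma)=-\tfrac12\sigma^TJ_t\sigma,\qquad m_\mu(\sigma)=\tfrac1N\langle\xi^\mu,\sigma\rangle,\qquad m^*(\sigma)=\max_\mu|m_\mu(\sigma)|.$$

Here the available results rest on additional assumptions. The phase diagrams of [1, 2] assume replica symmetry. The stability analysis of [3] assumes independent Gaussian fields. The capacity estimates of Stojnic [5] concern local minima and replace the non-retrieved patterns by Gaussian ones.

Rigorous results are known at the two ends of the sleep. At $t=0$, the scale for exact storage is $P\sim N/(4\log N)$ [8], the Gibbs measure localizes near the patterns at small load [9], and the free energy is known [10]. At $t=\infty$, Odlyzko's theorem [11], extended in [12], says that the span of random patterns typically contains no sign vectors except $\pm\xi^\mu$. It gives no extensive energy gap, so it does not apply at finite $t$ or positive temperature.

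We determine how fast $J_t$ acquires the properties of $\Pi$, in three senses.

- *Couplings.* Theorem 1 gives the exact convergence criterion and rate for arbitrary patterns.
- *Fields.* Theorem 2 gives the sharp error of the local fields, and hence the time needed for exact storage.
- *Landscape.* Theorem 3 shows that a finite sleep removes all spurious ground states at every load below one. Theorem 4 finds the sharp time near saturation.

All proofs are in the appendices.

## 2 Finite sleep: focusing on synapses

### 2.1 The exact criterion and the exact rate

**Definition 1.** For $\epsilon>0$ put $b_k=k+1/\epsilon$ and $x_k=f_{\epsilon k}(\lambda)$. Thus $x_0=\lambda$ and $x_{k+1}=x_k+x_k(1-x_k)/b_k$. The *sleep profile* is

$$\Phi(\lambda)=\Big(\frac1\lambda-1\Big)\prod_{j\ge0}(1-c_j),\qquad c_j=\frac{x_j}{b_j(b_j+1-x_j)}.$$

For $\epsilon=0$ put $\Phi(\lambda)=1/\lambda-1$. In both cases set $\Phi(0)=0$.

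**Theorem 1 (Convergence).** *Let $\epsilon>0$ and let the patterns be arbitrary, possibly linearly dependent. Then $J_t\to\Pi$ if and only if*

$$\epsilon(\|C\|-1)<1\qquad\text{and}\qquad\|J_0+\epsilon(J_0-J_0^2)\|<2+1/\epsilon .\tag{2.1}$$

*For $\epsilon<3+2\sqrt3$ the first condition implies the second. Under (2.1), in operator norm,*

$$J_t=\Pi-\frac{\Phi(J_0)}{1+t}+O(t^{-2}).$$

*If $C$ is invertible, then also $G_t=C^{-1}-C^{-1}\Phi(C)/(1+t)+O(t^{-2})$. The term of order $1/t$ is nonzero if $\epsilon\le1$ and $C$ has an eigenvalue in $(0,1)$.*

**Remark 1.** The second condition cannot be dropped. Take eight columns of a Hadamard matrix of order 16 whose first row is all ones, and delete that row. Then $C$ has eigenvalues $16/15$ and $8/15$, so $\epsilon_c=15$. For $\epsilon=10$ and $\lambda=8/15$ we get $x_1=136/45>2.1$, and the algorithm does not converge to $\Pi$. The proof of Corollary 1 in [1] uses a monotonicity in $k$ that fails at the first step for large $\epsilon$.

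### 2.2 Random patterns

From now on the $\xi_i^\mu$ are independent uniform signs, $P/N\to\alpha\in(0,1)$ and $\gamma=1-\alpha$. Both "w.h.p." (with probability tending to one) and $o(1)$ refer to $N\to\infty$.

Let $\varrho$ be the Marchenko–Pastur law, supported on $I=[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Call $\epsilon$ *admissible* if $0\le\epsilon<1/(\alpha+2\sqrt\alpha)$. This upper bound is the limit of $\epsilon_c$.

**Corollary 1.** *For admissible $\epsilon$ there is $K=K(\alpha,\epsilon)$ such that, w.h.p., $\|J_t-\Pi\|\le K/(1+t)$ for all $t$.*

## 3 Finite sleep: focusing on neurons

### 3.1 Reinforcement: the time for exact storage

Call the patterns *stable* if $\xi_i^\mu\sum_{j\ne i}(J_t)_{ij}\xi_j^\mu>0$ for all $i,\mu$. Corollary 1 bounds the error of a single field only by $K\sqrt N/t$. The true error is much smaller. Put

$$v(g)=\int\lambda g^2\,d\varrho-\Big(\int\lambda g\,d\varrho\Big)^2 .$$

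**Theorem 2 (Reinforcement time).** *Let $\epsilon$ be admissible. Then $v(\Phi)>0$, and for every sequence $t=t_N\to\infty$,*

$$\frac{t}{\sqrt{\log N}}\max_{i,\mu}\big|(J_t\xi^\mu)_i-\xi_i^\mu\big|\to2\sqrt{v(\Phi)}\quad\text{in probability.}$$

*Let $t_r=2\sqrt{v(\Phi)\log N}/(1-\alpha)$ and $\eta>0$. If $t_N\ge(1+\eta)t_r$, the patterns are w.h.p. stable. If $t_N\le(1-\eta)t_r$, they are w.h.p. not stable.*

For the continuous algorithm $v(\Phi)=\alpha/(1-\alpha)$, so $t_r=2\sqrt{\alpha\log N}\,(1-\alpha)^{-3/2}$.

### 3.2 Removal at every load below one

**Theorem 3 (Energy gap).** *For each $\alpha\in(0,1)$ there is $c>0$ such that, for every fixed $\delta\in(0,1)$, w.h.p.*

$$|\sigma-\Pi\sigma|^2\ge2c\delta N\qquad\text{for all }\sigma\in\{\pm1\}^N\text{ with }m^*(\sigma)\le1-\delta .\tag{3.1}$$

*For admissible $\epsilon$, w.h.p. these states satisfy, for all $t$ and $\mu$,*

$$H_t(\sigma)-H_t(\xi^\mu)\ge N\Big(c\delta-\frac K{1+t}\Big).\tag{3.2}$$

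*Their total Gibbs probability at inverse temperature $\beta$ is then at most $e^{-N}$ whenever $t,\beta\ge K'(\alpha,\epsilon)/\delta$.*

Inequality (3.1) is a stable form of Odlyzko's theorem at proportional load.

**Remark 2.** The replica-symmetric computation reported in [2] ends the pure retrieval region at $\alpha\approx0.85$ for long sleep. By Theorem 3, no such ceiling below $1$ persists as $t\to\infty$.

### 3.3 Removal near saturation: the sharp time

**Theorem 4 (Forgetting time).** *Let*

$$t_f=\frac e{1-\alpha}\Big(\frac4e\Big)^{1/(1-\alpha)} .$$

*For each $\eta\in(0,1/2)$ there is $\alpha_0<1$ such that, for fixed $\alpha\in(\alpha_0,1)$ and $0\le\epsilon\le(1-\alpha)^2$, the following hold w.h.p.*

1. *For all $t\ge(1+\eta)t_f$, every ground state of $H_t$ has $m^*>1-\eta$.*
2. *For all $t\in[\eta t_f,(1-\eta)t_f]$, every ground state of $H_t$ has $m^*<\eta$.*

## 4 Conclusions

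The limit $J_t\to\Pi$ contains three time scales. The couplings converge at rate $1/t$. Exact storage takes a time of order $\sqrt{\log N}$. Removing spurious ground states takes a time that is independent of $N$, but exponential in $1/(1-\alpha)$ in the setting of Theorem 4.

Theorems 3 and 4 concern ground states and equilibrium, and they do not exclude spurious local minima of higher energy. We have not found the sharp forgetting time for $\alpha$ far from $1$, or for a step $\epsilon>0$ that stays fixed as $\alpha\to1$.

## Appendix A. Convergence of the couplings: proof of Theorem 1

Let $\epsilon>0$ and $D=\{\lambda>0:0<x_1<2+1/\epsilon\}$. The recursion can be written in two ways:

$$x_{k+1}=x_k\,\frac{b_k+1-x_k}{b_k},\qquad1-x_{k+1}=(1-x_k)\Big(1-\frac{x_k}{b_k}\Big).\tag{A.1}$$

**Lemma 1.** *If $\lambda>0$ and $\lambda\notin D$, then $x_k\le0$ for $k\ge2$. Uniformly on compact subsets of $D$,*

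$$(1+t)(1-f_t)=\Phi+O(1/t).$$

*Every compact interval in $D$ has a complex neighbourhood on which $(1+t)(1-f_t)$ converges uniformly.*

*Proof.* By (A.1), $x_{k+1}\le0$ if $x_k\le0$ or $x_k\ge b_k+1$. This gives the first claim.

Let $\lambda\in D$ and $k\ge1$, so that $b_k>1$. If $0<x_k\le1$, then $x_k\le x_{k+1}\le1$. If $1<x_k<b_k+1$, then $0<x_{k+1}<x_k$. By induction $0<x_k\le\max(1,x_1)<b_1+1$. Hence $c_j=O((1+j)^{-2})$, locally uniformly on $D$.

Dividing the two identities in (A.1) gives $b_{k+1}(1/x_{k+1}-1)=(1-c_k)b_k(1/x_k-1)$. Therefore

$$(1+t)\Big(\frac1{f_t}-1\Big)=\Big(\frac1\lambda-1\Big)\prod_{j<k}(1-c_j),\qquad t=\epsilon k.\tag{A.2}$$

The right side is $\Phi+O(1/t)$. So $f_t=1+O(1/t)$, and multiplying by $f_t$ gives the second claim.

For the third, put $y_k=1-x_k$. Choose $k_0\ge1$ and a connected complex neighbourhood of the interval on which $|y_{k_0}|\le1/2$. There

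$$|y_{k+1}|\le|y_k|\,\big(1-1/b_k+|y_k|/b_k\big).$$

This gives first $y_k=O(k^{-1/2})$, then $\sum|y_k|/b_k<\infty$, and then $y_k=O(1/k)$, all uniformly. Vitali's theorem completes the proof. ∎

For $\epsilon=0$, (A.2) holds with the product equal to $1$, and the last two claims hold with $D=(0,\infty)$.

*Proof of Theorem 1.* We have $f_t(0)=0$, and (2.1) says exactly that all positive eigenvalues of $C$ lie in $D$. Lemma 1 gives the criterion and both expansions.

Next, $x_1\le(1+\epsilon)^2/(4\epsilon)$, which is less than $2+1/\epsilon$ for $\epsilon<3+2\sqrt3$.

Finally, the product in $\Phi$ vanishes only if $x_j=b_j$ for some $j$. If $\epsilon\le1$ and $0<\lambda<1$, then (A.1) gives $x_j<1\le b_j$ for all $j$. ∎

**Random matrix input.** Let $\mathfrak m(z)=\int(\lambda-z)^{-1}d\varrho$, and let $\Gamma\subset\mathbb C\setminus(I\cup\{0\})$ be compact. By [13, Theorems 2.4, 2.5, 2.10 and Remarks 2.6, 2.7], the following holds with probability $1-O(N^{-p})$ for every $p$. The spectrum of $C$ is within $o(1)$ of $I$, and uniformly in $z\in\Gamma$ and $\mu\ne\nu$,

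$$(C-z)^{-1}_{\mu\mu}=\mathfrak m(z)+o(1),\qquad(C-z)^{-1}_{\mu\nu}=O(N^{-1/3}).\tag{A.3}$$

In particular, w.h.p. the spectrum lies in $[\gamma^2/4,4]$. We also use the standard identities

$$(1+z\mathfrak m)(1+\alpha\mathfrak m)=\mathfrak m,\qquad\int\frac{d\varrho}\lambda=\frac1\gamma,\qquad\alpha\int\log\lambda\,d\varrho=-\gamma\log\gamma-\alpha .\tag{A.4}$$

*Proof of Corollary 1.* For admissible $\epsilon>0$ we have $\epsilon|1-\lambda|<1$ on $I$. Hence $0<x_1\le\max(2,\lambda)<2+1/\epsilon$, so $I$ lies in the open set $D$. Apply Lemma 1 on a compact neighbourhood of $I$. ∎

The profile $\Phi$ is not constant on $I$. Indeed $\Phi(1)=0$, while its zeros are countable because each $x_j$ is a nonconstant polynomial in $\lambda$. Thus $v(\Phi)>0$.

**Lemma 2.** *For small $\gamma$, $0\le\epsilon\le\gamma^2$, $t\ge\gamma^{-4}$ and $\lambda\in\{0\}\cup[\gamma^2/4,4]$,*

$$1+t(1-f_t(\lambda))=\frac{1+O(\gamma^2)}{\lambda+1/t},$$

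*with an absolute implied constant.*

*Proof.* The case $\lambda=0$ is immediate. Otherwise, for $\epsilon>0$ we have $b_0\ge8$, so the induction in Lemma 1 starts at $k=0$ and gives $0<x_j\le4$. Thus $\sum c_j=O(\epsilon)$.

By (A.2), $f_t=1+O(\gamma^2)$ and $t(1-f_t)=(1/\lambda-1)(1+O(\gamma^2))$. Now use $|1-\lambda|\le3$ and $1/(\lambda t)\le4\gamma^2$. ∎

## Appendix B. Convergence of the fields: proof of Theorem 2

**Proposition 1.** *Let $g_N\to g$ uniformly on a complex neighbourhood of $I$. Assume these functions are analytic and real on the real axis, and that $v=v(g)>0$. Put $Y=\Xi g_N(C)$. Then both $\max_{i,\mu}|Y_{i\mu}|$ and $\max_{i,\mu}\xi_i^\mu Y_{i\mu}$, divided by $\sqrt{\log N}$, tend to $2\sqrt v$ in probability.*

*Proof.* **Step 1: removing a row.** Let $\xi_i\in\mathbb R^P$ be the $i$-th row of $\Xi$. Fix $\eta\in(0,1/4)$ and a set $S$ of $\lceil N^{1-\eta}\rceil$ rows. Let $C_i$ and $C_S$ be obtained from $C=N^{-1}\sum_j\xi_j\xi_j^T$ by omitting $j=i$ and $j\in S$ respectively. Let $R_i,R_S$ be their resolvents.

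Take a small rectangular contour $\Gamma$ around $I$, symmetric about the real axis. W.h.p. the random matrix input applies to all these matrices at once.

Condition on the remaining rows, and apply the Hanson–Wright and Hoeffding inequalities on an $N^{-2}$-net of $\Gamma$. W.h.p., uniformly in $z\in\Gamma$, $i$, $\mu$ and $j\in S$,

$$N^{-1}\xi_i^TR_i\xi_i=\alpha\mathfrak m+o(1),\qquad|\xi_i^TR_ie_\mu|+|\xi_j^TR_Se_\mu|=O(\sqrt{\log N}).\tag{B.1}$$

By (A.4), $1+\alpha\mathfrak m$ does not vanish. Put $\omega=1/(1+\alpha\mathfrak m)$ and

$$\tilde g(\lambda)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(z)\omega(z)}{z-\lambda}\,dz .$$

The Sherman–Morrison formula reads $\xi_i^T(C-z)^{-1}=\xi_i^TR_i/(1+N^{-1}\xi_i^TR_i\xi_i)$. With Cauchy's formula and (B.1) it gives, uniformly,

$$Y_{i\mu}=\langle\xi_i,w_i^\mu\rangle+o(\sqrt{\log N}).$$

Here $w_i^\mu$ is $\tilde g(C_i)e_\mu$ with its $\mu$-th entry, which is bounded, set to zero. Define $w_S^\mu$ in the same way.

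**Step 2: the variance.** We have

$$\int\frac{\lambda\,d\varrho}{\lambda-z}=\omega\mathfrak m(z),\qquad\omega\mathfrak m(z)-\omega\mathfrak m(z')=\omega(z)\omega(z')\big(\mathfrak m(z)-\mathfrak m(z')\big).$$

So the covariance of $(\lambda-z)^{-1}$ and $(\lambda-z')^{-1}$ under $\lambda\,d\varrho$ is $\omega(z)\omega(z')$ times their covariance under $\varrho$. Integrating in $z,z'$ gives $\operatorname{Var}_\varrho\tilde g=v$.

Integrate (A.3) against $\tilde g$ and $\tilde g^2$ on a smaller contour. For $w=w_i$ and $w=w_S$ this gives, uniformly,

$$\langle w^\mu,w^\nu\rangle=v\delta_{\mu\nu}+o(1),\qquad\|w^\mu\|_\infty=O(N^{-1/3}).\tag{B.2}$$

**Step 3: upper bound.** The vector $w_i^\mu$ is independent of $\xi_i$. By Hoeffding's inequality, $|\langle\xi_i,w_i^\mu\rangle|$ exceeds $2\sqrt{(1+\eta)v\log N}$ with probability at most $N^{-2-2\eta+o(1)}$. Sum over $i,\mu$.

**Step 4: lower bound.** For $i\in S$,

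$$(R_S-R_i)e_\mu=N^{-1}R_i\sum_{j\in S\setminus\{i\}}\xi_j\,(\xi_j^TR_Se_\mu).$$

By (B.1) and $\|\Xi\|\le2\sqrt N$, its norm is $O(\sqrt{|S|\log N/N})$. So w.h.p. all the differences $w_i^\mu-w_S^\mu$ have norm at most $N^{-\eta/3}$. Each is independent of $\xi_i$, so Hoeffding's inequality gives $\langle\xi_i,w_i^\mu-w_S^\mu\rangle=o(1)$ uniformly.

Condition on the rows outside $S$. Fix $i\in S$, put $u=2\sqrt{(1-\eta)v\log N}$, and let $E_\mu=\{\xi_i^\mu\langle\xi_i,w_S^\mu\rangle>u\}$.

Kolmogorov's exponential bounds state that a sum of independent signs with weights $w$ exceeds $u$ with probability $e^{-(1+o(1))u^2/(2v)}$, provided $|w|^2\to v$, $u\to\infty$ and $u\|w\|_\infty\to0$. Hence $\mathbb P(E_\mu)=N^{-2+2\eta+o(1)}$.

For $\mu\ne\nu$, the event $E_\mu\cap E_\nu$ forces $\langle\xi_i,\pm w_S^\mu\pm w_S^\nu\rangle>2u$ for some signs. By (B.2) and Hoeffding's inequality, its probability is at most $N^{-4+4\eta+o(1)}$. Bonferroni's inequality now gives $\mathbb P(\bigcup_\mu E_\mu)\ge N^{-1+2\eta-o(1)}$.

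The rows in $S$ are independent, so w.h.p. some $E_\mu$ occurs for some $i\in S$. Let $\eta\to0$. ∎

*Proof of Theorem 2.* Take $g_N=(1+t)(1-f_t)$, so that $J_t\Xi=\Xi-Y/(1+t)$. Lemma 1 and Proposition 1 give the stated limit.

Next, $\Pi_{ii}=q_i/(1+q_i)$ with $q_i=N^{-1}\xi_i^TC_i^{-1}\xi_i$. By Hanson–Wright, $q_i=\alpha/\gamma+o(1)$ uniformly. With Corollary 1 this gives $(J_t)_{ii}=\alpha+o(1)$. Therefore

$$\min_{i,\mu}\ \xi_i^\mu\sum_{j\ne i}(J_t)_{ij}\xi_j^\mu=1-\alpha+o(1)-\big(2\sqrt{v(\Phi)}+o(1)\big)\frac{\sqrt{\log N}}t .$$

This proves the threshold when $t_N\to\infty$. Along a subsequence with $t_N\to t_0<\infty$, Proposition 1 with the nonconstant function $g=-f_{t_0}$ shows that the minimum tends to $-\infty$. ∎

## Appendix C. Spurious states have high energy: proof of Theorem 3

The continuous kernel is a ridge-regularized projector [4]. We use this in the form

$$\mathcal E_t(\sigma):=\frac1N\sigma^T(J_0+1/t)^{-1}\sigma=\min_{a\in\mathbb R^P}\Big\{|a|^2+\frac tN|\sigma-\Xi a|^2\Big\}.\tag{C.1}$$

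This quantity increases with $t$, and $\mathcal E_t(\xi^\mu)\le1$. With $\Xi^+$ the pseudo-inverse and $d(\sigma)=|\sigma-\Pi\sigma|^2/N$,

$$\mathcal E_t(\sigma)\le|\Xi^+\sigma|^2+t\,d(\sigma).\tag{C.2}$$

Let $\zeta$ be uniform on $\{\pm1\}^P$. For $0<r\le1$, let $U_r$ be the open $r$-neighbourhood of $\{\pm e_\mu:\mu\le P\}$. The next lemma is a version of the Friedgut–Kalai–Naor theorem, with the usual proof by hypercontractivity [14].

**Lemma 3.** *If $a\notin U_r$, then $\mathbb P\big(\big||\langle\zeta,a\rangle|-1\big|\ge r/18\big)\ge1/144$.*

*Proof.* Put $Q=\langle\zeta,a\rangle^2-1$, $\ell=|a|$ and $m=\|a\|_\infty$. Then $r^2\le(\ell-1)^2+2(\ell-m)$, and

$$\mathbb EQ^2=(\ell^2-1)^2+2\Big(\ell^4-\sum a_\mu^4\Big)\ge(\ell^2-1)^2+2\ell^3(\ell-m)\ge r^2/8 .$$

For the last step, treat $\ell\ge1/2$ and $\ell<1/2$ separately. Bonami's inequality gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By Paley–Zygmund, $\mathbb P(|Q|\ge r/6)\ge1/144$, which implies the claim. ∎

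As in [10], we keep the large coordinates of $a$ Boolean and replace the rest by a Gaussian. Write $a=a'+a''$, where $a'$ keeps the $L=\lfloor\sqrt N\rfloor$ coordinates of largest modulus. Fix $\beta,R>0$ and $\rho\in[0,1)$, and put

$$w=|a''|^2+\frac1\beta,\qquad Z(a)=\sum_{\sigma:\,m^*(\sigma)\ge\rho}e^{-\beta|\sigma-\Xi a|^2/2},\qquad\kappa(\rho)=\frac{\rho^2}4-2\log\cosh\frac\rho2 .$$

Note that $\kappa(\rho)>0$ for $\rho>0$.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1/4)$ such that, uniformly over $a\notin U_r$ with $|a|\le R$,*

$$\tfrac2N\log\mathbb EZ(a)\le\Lambda(a)-\log(\beta w)+o(1).$$

*Here $\Lambda(a)$ is the least of the following quantities:*

- *(a)* $\log4$;
- *(b)* $\log4-2+|a|^2+1/\beta-(1-w)_+^2/112$;
- *(c)* $\log4-2+|a|^2+1/\beta-\kappa(\rho)$;
- *(d)* $\min\{-1/100,\ |a|^2-1-1/400\}$, *included only if* $w<c_0r^2$.

*Proof.* Drop the constraint on $\sigma$, so that the expectation factorizes over rows. Since $\sum|a''_\mu|^3\le R^3/\sqrt L$, Lindeberg's theorem replaces $\langle\zeta,a''\rangle$ by a Gaussian with uniform error $o(1)$. With $Y=\langle\zeta,a'\rangle$, each row contributes $(\beta w)^{-1/2}\chi+o(1)$, where

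$$\chi=\mathbb E\big[e^{-(1-Y)^2/(2w)}+e^{-(1+Y)^2/(2w)}\big].$$

The claimed bounds on a row factor are bounded away from zero, so the additive error is harmless. Bound (a) is $\chi\le2$.

(b) Completing the square and using symmetry,

$$\chi=e^{w/2-1}\,\mathbb E\big[e^{|Y|}e^{-(1-w-|Y|)^2/(2w)}+e^{-|Y|}e^{-(1-w+|Y|)^2/(2w)}\big].$$

The bracket is at most $2\cosh Y$. If $w\le1$, its second Gaussian factor is at most $e^{-(1-w)^2/2}$, and so is the first when $|Y|\ge2$. When $|Y|\le2$ we have $e^{-|Y|}\ge(2\cosh Y)/56$. Hence in all cases the bracket is at most $2\cosh Y\,\big(1-(1-w)_+^2/224\big)$. Finally, $\mathbb E\cosh Y\le e^{|a'|^2/2}$.

(c) Here we keep the constraint, and take a union bound over the $2P$ conditions $\pm m_\mu\ge\rho$. By symmetry consider $m_\mu\ge\rho$. Bound its indicator by $e^{hN(m_\mu-\rho)}$, where $h\in\{0,\rho/2\}$. Move $a_\mu$ into $a'$, which changes $w$ by $o(1)$. Then $\chi$ is replaced by

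$$e^{-h\rho}\,\mathbb E\sum_{s=\pm1}e^{hs\zeta_\mu-(1-sY)^2/(2w)}\le2e^{w/2-1+|a'|^2/2}\cdot e^{-h\rho-a_\mu^2/2}\cosh(a_\mu+h).$$

We used $-(1-y)^2/(2w)\le w/2-1+y$. If $a_\mu\ge\rho/2$, take $h=0$; the factor after the dot is at most $e^{-\kappa(\rho)/2}$. Otherwise take $h=\rho/2$; that factor is at most $e^{-\rho^2/8}\le e^{-\kappa(\rho)/2}$.

(d) Now $a'\notin U_{r/2}$ and $\chi\le\mathbb Ee^{-(1-|Y|)^2/(2w)}+e^{-1/(2w)}$. For small $c_0$, Lemma 3 gives $\chi\le1-1/200$. This proves (d) when $|a|^2\ge1-1/200$.

Otherwise, split at $|Y|=1-c_0^{1/4}$ and apply Markov's inequality to $Y^2$. For small $c_0$ this gives also $\chi\le|a|^2+1/800$. Hence $2\log\chi\le2(\chi-1)\le|a|^2-1-1/400$. ∎

**Proposition 2.** *Fix $B,t>0$ with $\beta=Bt\ge2/r^2$. W.h.p., every $\sigma$ with $\rho\le m^*(\sigma)\le1-8r^2$ satisfies*

$$B\mathcal E_t(\sigma)\ge\min\Big\{2,\ \inf_{a\notin U_r}\Psi(a)\Big\}-\frac1{t\gamma}-o(1),$$

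*where $\Psi(a)=B|a|^2-\Lambda(a)+\gamma\log_+(\gamma\beta w/e)$ and $\log_+=\max(\log,0)$.*

*Proof.* We may assume $B\mathcal E_t(\sigma)\le2$. Let $V(a)=BN|a|^2+\beta|\sigma-\Xi a|^2$. Gaussian integration gives

$$e^{-BN\mathcal E_t(\sigma)/2}=\mathcal D\int e^{-V(a)/2}da,\qquad\mathcal D=\det\Big(\frac{\beta N}{2\pi}(C+1/t)\Big)^{1/2}.$$

Under the probability density proportional to $e^{-V/2}$, the mean of $V$ is $BN\mathcal E_t+P\le3N$. So the set $\{V<6N\}$ carries at least half of the integral. On this set $|a|^2\le R^2:=6/B$ and $|\sigma-\Xi a|<2r\sqrt N$.

The last inequality excludes $a\in U_r$, because $|\sigma\pm\xi^\mu|\ge4r\sqrt N$ and $\|\Xi\|\le2\sqrt N$. With $A=\{|a|\le R\}\setminus U_r$, Markov's inequality gives, w.h.p. and for all such $\sigma$,

$$e^{-BN\mathcal E_t(\sigma)/2}\le2\mathcal D\int_Ae^{-BN|a|^2/2}Z(a)\,da\le2N\mathcal D\int_Ae^{-BN|a|^2/2}\,\mathbb EZ(a)\,da .$$

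Cover $A$ by the $O(N)$ shells $A_j=\{a\in A:j-1\le N|a''|^2\le j\}$, $j\ge1$. Choosing the support and the values of $a'$ costs a factor at most $\binom PL(2R)^L=e^{o(N)}$. Hence

$$\operatorname{Vol}A_j\le e^{o(N)}\big(2\pi ej/(NP)\big)^{P/2}.$$

By (A.4), w.h.p. $N^{-1}\log\det(C+1/t)\le-\gamma\log\gamma-\alpha+1/(t\gamma)+o(1)$. Put $y=\beta j/N$ and $\mathsf h(\alpha)=-\alpha\log\alpha-\gamma\log\gamma$. Then

$$\tfrac2N\log(\mathcal D\operatorname{Vol}A_j)\le\alpha\log y+\mathsf h(\alpha)+\frac1{t\gamma}+o(1),$$

and $\beta w=1+y+o(1)$ on $A_j$. Finally,

$$\alpha\log y+\mathsf h(\alpha)-\log(1+y)\le-\gamma\log_+\big(\gamma(1+y)/e\big).$$

Indeed, the left side has maximum $0$, attained at $y=\alpha/\gamma$, and $\mathsf h(\alpha)\le\gamma-\gamma\log\gamma$. Apply Lemma 4 and sum over $j$. ∎

*Proof of Theorem 3.* Take $\rho=0$, $r^2=\delta/8$, $B=\gamma^2/2000$ and $\beta=K_1/r^2$. Here $K_1=K_1(\alpha)\ge2$ is chosen so that $\gamma\log(\gamma K_1c_0/e)\ge2$.

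If $w\ge c_0r^2$, bound (a) gives $\Psi\ge2-\log4$. Otherwise (d) gives $\Psi\ge1/100$.

Moreover $B|\Xi^+\sigma|^2\le4B/\gamma^2=1/500$, and the auxiliary time $t=\beta/B$ has $1/(t\gamma)\le1/2000$. Proposition 2 and (C.2) therefore give $\beta d(\sigma)\ge1/200$. This is (3.1) with $c=1/(3200K_1)$.

For any sleep extent, $H_t(\sigma)-H_t(\xi^\mu)\ge Nd(\sigma)/2-N\|J_t-\Pi\|$. So Corollary 1 gives (3.2). The Gibbs bound follows because there are at most $2^N$ states. ∎

## Appendix D. Spurious states survive until $t_f$: proof of Theorem 4

In this appendix $\gamma$ is small in terms of $\eta$.

**Proposition 3.** *For $t=(1-\eta)t_f$, w.h.p. $\min_\sigma\mathcal E_t(\sigma)\le1-\eta^2\gamma/2$.*

The proof combines a second moment of the kind used for the symmetric perceptron [15], Frieze's amplification by concentration [16], and the Lindeberg method [17].

Write $\mathcal W_p(m)$ for the standard $p\times p$ Wishart law with $m\ge p$ degrees of freedom. We use three classical facts.

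- If $W\sim\mathcal W_p(m)$ and $O$ is a fixed $p\times l$ matrix with orthonormal columns, then $(O^TW^{-1}O)^{-1}\sim\mathcal W_l(m-p+l)$ [18].
- $\mathbb P\big(\lambda_{\min}(W)^{1/2}\le\sqrt m-\sqrt p-x\big)\le e^{-x^2/2}$ [19].
- The lower tail ($x<1$) and the upper tail ($x>1$) of $\chi^2_m$ at $xm$ equal $e^{-m(x-1-\log x)/2+o(m)}$, locally uniformly in $x$.

*Proof.* In Steps 1–3 the entries of $\Xi$ are standard Gaussian. Put $n=N-P$.

**Step 1: decoupling and first moment.** Write $\Xi=Q(\Xi^T\Xi)^{1/2}$, where $Q$ is a uniform orthonormal frame independent of $\Xi^T\Xi\sim\mathcal W_P(N)$. By the first fact, $(\Xi^T\Xi)^{-1}$ may be realized as $Q^TW^{-1}Q$, with $W\sim\mathcal W_N(N+n)$ independent of $Q$. Thus we may assume

$$|\Xi^+\sigma|=|W^{-1/2}\Pi\sigma|\ \text{ for all }\sigma,\qquad\mathbb I-\Pi=A^T(AA^T)^{-1}A,$$

where $A$ is an $n\times N$ standard Gaussian matrix independent of $W$.

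Put $u=(1+\eta)/t_f$. Let $X$ count the states $\sigma$ that satisfy both

$$|A\sigma|^2\le unN\qquad\text{and}\qquad\sigma^TW^{-1}\sigma\le\frac1{1+\gamma}.$$

These events are independent. Their probabilities are $p_1=\mathbb P(\chi_n^2\le un)$ and $p_2=\mathbb P(\chi^2_{n+1}\ge(1+\gamma)N)$. Hence

$$\lim\tfrac2N\log\mathbb EX=\log4+\gamma(1-u+\log u)-1+\gamma\log\frac{1+\gamma}\gamma\ge\gamma\big(\log(1+\eta)-u\big).$$

In particular $\mathbb EX\ge e^{N\gamma\eta/4}$ for large $N$.

**Step 2: second moment.** Let $\sigma,\sigma'$ have overlap $q=\langle\sigma,\sigma'\rangle/N$.

For each $\sigma$, at most $2e^{N\mathsf h(\gamma^2)}\le\mathbb EX$ states $\sigma'$ have $1-q^2<\gamma^2$, where $\mathsf h$ is the binary entropy. These pairs contribute at most $(\mathbb EX)^2$ to $\mathbb EX^2$. Assume from now on that $1-q^2\ge\gamma^2$.

By Chernoff's bound with $\theta=1/u-1$, both states satisfy the first condition with probability at most

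$$e^{\theta un}\big[(1+\theta)^2-\theta^2q^2\big]^{-n/2}\le e^{o(N)}p_1^2\,(1-q^2)^{-n/2}.$$

For the second condition, let $O$ be an orthonormal basis of the span of $\sigma,\sigma'$. Put

$$S=(O^TW^{-1}O)^{-1}\sim\mathcal W_2(n+2),\qquad T=O^T(\sigma\sigma^T+\sigma'\sigma'^T)O.$$

The eigenvalues of $T$ are $N(1\pm q)$. If both states satisfy the condition, then $\operatorname{tr}(S^{-1}T)\le2/(1+\gamma)$. By Cauchy–Schwarz, $\operatorname{tr}S\cdot\operatorname{tr}(S^{-1}T)\ge(\operatorname{tr}T^{1/2})^2$. Therefore

$$\operatorname{tr}S\ge2s(1+\gamma)N,\qquad s=\tfrac12\big(1+\sqrt{1-q^2}\big).$$

Since $\operatorname{tr}S\sim\chi^2_{2n+4}$, this has probability at most $p_2^2\,e^{N(1+\gamma)(1-s)+o(N)}$. Also $1-s\le(q^2+q^4)/4$.

The fraction of pairs with overlap $q$ is at most $e^{-N(q^2/2+q^4/12)}$. So their contribution to $\mathbb EX^2/(\mathbb EX)^2$ has exponential rate at most

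$$\frac{1+\gamma}4(q^2+q^4)-\frac\gamma2\log(1-q^2)-\frac{q^2}2-\frac{q^4}{12}\le q^2\Big(-\frac1{12}+\frac\gamma2+\frac{\gamma\log(1/\gamma)}{1-\gamma^2}\Big)\le0 .$$

We used the convexity of $-\log(1-x)$ on $[0,1-\gamma^2]$. Hence $\mathbb P(X\ge1)\ge e^{-o(N)}$.

**Step 3: amplification.** Outside an event of exponentially small probability,

$$\lambda_{\min}(AA^T)\ge N(1-2\sqrt\gamma)^2,\qquad\lambda_{\min}(W)\ge N\gamma^2/16 .$$

A state counted by $X$ then has $d(\sigma)\le u\gamma(1+O(\sqrt\gamma))$. Since $tu=1-\eta^2$ and $u$ is exponentially small in $1/\gamma$, (C.2) gives

$$\mathcal E_t(\sigma)\le\Big((1+\gamma)^{-1/2}+\frac{4\sqrt{d(\sigma)}}\gamma\Big)^2+t\,d(\sigma)\le1-\eta^2\gamma+O(\gamma^{3/2}).$$

At the minimizer $a$ of (C.1), the gradient of $\mathcal E_t(\sigma)$ in $\Xi$ is $-\frac{2t}N(\sigma-\Xi a)a^T$. Its Frobenius norm is at most $\sqrt{t/N}\,\mathcal E_t(\sigma)$. So $\log\min_\sigma\mathcal E_t$ is $\sqrt{t/N}$-Lipschitz in $\Xi$.

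By Gaussian concentration, any fixed deviation from its median has exponentially small probability. The bound above holds with probability at least $e^{-o(N)}$. Hence w.h.p. $\min_\sigma\mathcal E_t\le1-\frac34\eta^2\gamma$.

Choose a minimizing $\sigma$ as a function of $\Xi\Xi^T$. The corresponding $a=\Xi^T(\Xi\Xi^T+N/t)^{-1}\sigma$ has a rotation-invariant law, and $|a|^2\le\mathcal E_t(\sigma)$. So w.h.p. it lies in

$$\Omega=\{a:|a|\le1,\ \|a\|_\infty\le N^{-2/5}\}.$$

**Step 4: Boolean patterns.** Let $\mathcal N\subset\Omega$ be a $\delta$-net with at most $(3/\delta)^P$ points. For $b>0$ put

$$F(\Xi)=-\frac1{bN}\log\sum_\sigma\sum_{a\in\mathcal N}e^{-b(N|a|^2+t|\sigma-\Xi a|^2)} .$$

W.h.p. $\|\Xi\|\le2\sqrt N$ in both ensembles. Then $F$ differs by at most $O_t(\delta)+b^{-1}\log(6/\delta)$ from the minimum, over $\sigma$ and $a\in\Omega$, of the expression in (C.1). Fix $\delta$ and $b$ so that this error is below $\eta^2\gamma/20$.

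Let $\varphi$ have three bounded derivatives. Put $r_i=\sigma_i-(\Xi a)_i$, and let $\langle\cdot\rangle$ be the Gibbs average associated with $F$. The first two derivatives of the exponent in $\xi_i^\mu$ are $2btr_ia_\mu$ and $-2bta_\mu^2$, and the third vanishes. Therefore

$$\big|\partial^3_{\xi_i^\mu}\varphi(F)\big|\le K_2N^{-11/5}\big\langle1+|r_i|^3\big\rangle,$$

with $K_2$ independent of $N$.

The weight $e^{-btr_i^2}$ decreases in $|r_i|$. By Chebyshev's association inequality, deleting it from the Gibbs measure can only increase $\langle|r_i|^3\rangle$. The resulting measure does not depend on row $i$. Since $|a|\le1$, the supremum of $\langle|r_i|^3\rangle$ over $|\xi_i^\mu|\le x$ therefore has expectation $O(1+x^3)$. This holds for any mixture of Gaussian and Boolean entries in the other positions.

Replace the $NP$ entries one at a time and use Taylor's formula. The first two moments agree, so $\mathbb E\varphi(F)$ changes by $O(N^{-1/5})$ in total. Take for $\varphi$ a smooth cutoff of width $\eta^2\gamma/20$. For Boolean patterns we obtain, w.h.p.,

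$$\min_\sigma\mathcal E_t\le1-\big(\tfrac34-\tfrac3{20}\big)\eta^2\gamma\le1-\eta^2\gamma/2 .\qquad∎$$

*Proof of Theorem 4.* By Lemma 2, w.h.p. $1+t+2tH_t(\sigma)/N=(1+O(\gamma^2))\mathcal E_t(\sigma)$ for all $\sigma$ and all $t\ge\eta t_f$. So every ground state satisfies

$$\mathcal E_t(\sigma)\le\min_{\sigma'}\mathcal E_t(\sigma')+O(\gamma^2)\le1+O(\gamma^2).\tag{D.1}$$

Apply Proposition 2 with $B=1$, $r=\gamma^3$ and $t=\beta=\tau t_f$, where $\tau\in\{\eta,1+\eta\}$. The definition of $t_f$ gives

$$\gamma\log(\gamma\beta w/e)=\log4-1+\gamma\log(\tau w).$$

If $w<c_0r^2$, bound (d) gives $\Psi\ge1+1/400$. Otherwise (b) and (c) give

$$\Psi\ge1+\gamma\log\tau+\gamma\log w+\max\Big\{\frac{(1-w)_+^2}{112},\ \kappa(\rho)\Big\}-\frac1t .\tag{D.2}$$

*Part 1.* Take $\tau=1+\eta$ and $\rho=0$. We claim that

$$\gamma\log w+(1-w)_+^2/112\ge-112\gamma^2\qquad\text{for }w\ge c_0\gamma^6 .$$

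For $w\ge1/2$ this follows from $\log w\ge-2(1-w)_+$. For $w\le1/2$ the left side is positive when $\gamma$ is small.

Thus every state with $m^*\le1-8\gamma^6$ has $\mathcal E_t\ge1+\gamma\log(1+\eta)-O(\gamma^2)$. By monotonicity this holds for all $t\ge(1+\eta)t_f$. By (D.1), no such state is a ground state.

*Part 2.* Let $\eta t_f\le t\le(1-\eta)t_f$. By Proposition 3, monotonicity and (D.1), every ground state has

$$\mathcal E_t\le1-\eta^2\gamma/2+O(\gamma^2).$$

Taking $\tau=\rho=\eta$ in (D.2) and using monotonicity, every state with $\eta\le m^*\le1-8r^2$ has $\mathcal E_t\ge1$.

If instead $m^*(\sigma)>1-8r^2$, then $|\sigma\mp\xi^\mu|\le4r\sqrt N$ for some $\mu$ and some sign. The spectral bounds on $C$ give

$$|(J_0+1/t)^{-1}\xi^\mu|\le\frac{2\sqrt N}\gamma,\qquad\mathcal E_t(\xi^\mu)=1-(\mathbb I+tC)^{-1}_{\mu\mu}\ge1-\frac4{t\gamma^2}.$$

By convexity of the quadratic form, $\mathcal E_t(\sigma)\ge\mathcal E_t(\xi^\mu)-16r/\gamma\ge1-O(\gamma^2)$. Hence no state with $m^*\ge\eta$ is a ground state. ∎
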